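\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nrm}[1]{\left\|#1\right\|_*}

\begin{document}
\title{Risk Sharing with Few Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask how large a neural network must be in order to share a bounded position almost optimally among agents with law-invariant convex risk measures. One hidden layer of $m$ ReLU neurons, chosen from the distribution function $F$ of the position alone, serves all risk measures and any number of agents. Under a mild condition on the left tail, its worst-case error is $(J^2/8+o(1))m^{-2}$, where $J=\int\sqrt{F'/F}$. With more than $m+1$ agents, no network with $m$ neurons in its last hidden layer has a better constant, whatever its depth, activation or training. Depth does help when the width $w$ exceeds a fixed multiple of the number $n$ of agents: with $L\ge2$ hidden ReLU layers, the worst-case error is $n^2(wL)^{-4}$ up to logarithmic factors.
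\end{abstract}

\section{Introduction}
Suppose that $n$ agents with law-invariant convex risk measures $\rho_1,\dots,\rho_n$ divide a financial position $X$. The least total risk they can reach is the \emph{inf-convolution}
\begin{equation}\label{eq:infconv}
\rho(X):=\rho_1\square\cdots\square\rho_n(X)=\inf\Big\{\sum_{i=1}^n\rho_i(X_i)\ :\ \sum_{i=1}^nX_i=X\Big\}.
\end{equation}
This formulation goes back to \cite{BE}. By \cite{JST,FS}, the infimum is attained at increasing functions of $X$. Burzoni, Doldi and Monzio Compagnoni \cite{BDM} deduced that the value does not change if the shares are required to be neural networks, and they computed it with three hidden layers of $100$ neurons. Their theorems do not bound the size of the network. Their appendices discuss two variants: enforcing monotonicity, and replacing the trained hidden layers by a fixed family of features. They favor trained networks, because good features may be hard to design in advance.

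We ask how many neurons the problem needs, and what is gained by training the hidden layers or adding more of them. The optimal shares are Lipschitz functions and in general nothing more. For two agents, approximation theory therefore gives an error $O(1/m)$ with one layer of $m$ neurons, and $O((wL)^{-2})$ with width $w$ and depth $L$ \cite{Yar,SYZ}. We show that the true errors are essentially the squares of these.

Our main result concerns a bounded $X$ with distribution function $F$. We construct from $F$ a single layer of $m$ ReLU neurons whose worst-case error, over all $n$ and all $\rho_1,\dots,\rho_n$, is
\begin{equation}\label{eq:main}
\frac{1}{8m^2}\bigg(\int\sqrt{\frac{F'(x)}{F(x)}}\,\mathrm{d}x\bigg)^2+o(m^{-2}).
\end{equation}
Only the output weights depend on the agents, and the shares are increasing. No smoothness is required of $F$ or of the risk measures, only a mild condition on the left tail of $X$. Conversely, there is one group of $m+1$ agents for which \emph{every} allocation built linearly from cash and $m$ random variables has error at least \eqref{eq:main}. Thus, in the worst case over many agents, neither training, nor depth, nor the choice of activation improves even the constant. In financial terms, $m$ suitable tranches of $X$ are asymptotically as good as any $m$ securities designed with full knowledge of the preferences.

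Other numerical approaches to \eqref{eq:infconv} include the conditional gradient method of \cite{CL} and the linear programs of \cite{BBL}, which treat distortion risk measures on a grid, allow constraints, and converge as the grid is refined. The convergence of welfare as securities are added to an incomplete market is studied in \cite{KPRZ}. We know of no earlier general second-order error bound for this problem, and of no lower bound.

Several of our tools are classical. The upper bound uses the spreading of a distribution onto a grid, known as the Edmundson--Madansky bound \cite{Mad} and as dual quantization \cite{PW,JP}, where it gives second-order cubature formulas. The passage to the limit \eqref{eq:main} resembles the asymptotic theory of polygonal approximation \cite{McC}. The lower bound combines the adjusted Expected Shortfalls of \cite{MW,BMW} with the Bernstein method for $n$-widths \cite{Pin}. For deep networks we adapt the constructions of \cite{DDFHP,Yar} and the VC-dimension method \cite{BHLM}.

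In Section \ref{sec:frame} we prove upper and lower bounds which hold for every bounded $X$ and match up to a factor of two and one neuron (Theorems \ref{thm:upper} and \ref{thm:lower}). Section \ref{sec:conv} gives the sharp constant (Theorem \ref{thm:limit}) and extends the rate $m^{-2}$ to $L^p$. Section \ref{sec:depth} treats deep networks that are wide compared with the number of agents, and Section \ref{sec:ex} contains examples.

We end with some notation. We write $x^+=\max(x,0)$, and $|I|$ for the length of an interval $I$. Integrals over intervals are with respect to Lebesgue measure, and ``increasing'' is meant in the weak sense. The lower quantile function of $Y$ is $q_Y$, and $\ES_\alpha(Y):=-\frac1\alpha\int_0^\alpha q_Y(u)\,\mathrm{d}u$ for $\alpha\in(0,1]$.

\section{The theoretical framework}\label{sec:frame}
We work on a standard atomless probability space. A \emph{risk measure} is a real-valued functional on $L^p$ which is convex, law invariant, decreasing and cash additive, that is, $\rho(Y+c)=\rho(Y)-c$. We take $p=\infty$ except in Proposition \ref{prop:Lp}.

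\begin{definition}
An \emph{economy} is a tuple $(\rho_1,\dots,\rho_n)$ of risk measures, with $n\ge2$. An \emph{allocation} of $X$ is a tuple $(X_1,\dots,X_n)$ in $L^p$ with sum $X$. Its \emph{gap} is $\sum_i\rho_i(X_i)-\rho(X)$, with $\rho$ as in \eqref{eq:infconv}.
\end{definition}
Adding constants to the $\rho_i$ does not change gaps, so it is immaterial whether we require $\rho_i(0)=0$. We use two known facts. The first is \cite[Theorem 2.5]{FS}, iterated over the agents. For the second see \cite[Section 4.5]{FoS} and \cite{JST06,FS}.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(i)] The inf-convolution $\rho$ of an economy is a risk measure. For every $Y$ there are increasing $f_1,\dots,f_n:\R\to\R$, summing to the identity, with $\rho(Y)=\sum_i\rho_i(f_i(Y))$.
\item[(ii)] If $\ES_\alpha(Y)\le\ES_\alpha(Z)$ for all $\alpha\in(0,1]$, then $\rho(Y)\le\rho(Z)$ for every risk measure $\rho$. This applies in particular if $Y$ is smaller than $Z$ in the convex order.
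\end{enumerate}
\end{theorem}

Fix a non-constant $X\in L^\infty$ with distribution function $F$, essential infimum $a$ and essential supremum $b$. Choose $U$ uniform on $(0,1)$ with $X=q_X(U)$, and set $A_\alpha(Y):=\E[Y\mid U\le\alpha]$. Then
\begin{equation}\label{eq:ESA}
\ES_\alpha(Y)\ge-A_\alpha(Y),\quad\text{with equality if $Y$ is an increasing function of $U$.}
\end{equation}
For Lipschitz $h$ and any $t_0\le a$, Fubini's theorem gives
\begin{equation}\label{eq:A}
A_\alpha(h(X))=h(t_0)+\int_{t_0}^\infty h'(x)\Big(1-\frac{F(x)}\alpha\Big)^+\mathrm{d}x.
\end{equation}

\begin{definition}
For an interval $I\subseteq[a,b]$ of positive length, let $\bar F_I>0$ be the average of $F$ on $I$, and put
\[
\delta(I):=\int_I\Big(1-\frac F{\bar F_I}\Big)^+=\int_I\Big(\frac F{\bar F_I}-1\Big)^+ .
\]
Put $\delta(I):=0$ if $|I|=0$. We define $\delta_m:=\min\max_j\delta(I_j)$, where the minimum is over all partitions $a=t_0\le\dots\le t_m=b$ into cells $I_j=[t_{j-1},t_j]$.
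\end{definition}
Note that $\delta(I)\le|I|$ and that $\delta$ is continuous in the endpoints. Hence the minimum exists and $\delta_m\le(b-a)/m$. Moreover,
\begin{equation}\label{eq:maxmin}
\delta(I)=\max_{\alpha\in(0,1]}\min\bigg\{\int_I\Big(1-\frac F\alpha\Big)^+,\int_I\Big(\frac F\alpha-1\Big)^+\bigg\},
\end{equation}
because the first integral increases in $\alpha$, the second decreases, and they agree at $\bar F_I$. In particular, $\delta$ is increasing with respect to inclusion.

\begin{lemma}
There is a partition with $\delta(I_j)=\delta_m$ for all $j$. We call such a partition \emph{balanced}.
\end{lemma}
\begin{proof}
Parametrize partitions by the simplex of cell lengths. The sets $\{\delta(I_j)=\max_i\delta(I_i)\}$ are closed, and every partition belongs to one of them with $|I_j|>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma they have a common point $(t_j)$. Given another partition $(t_j')$, take the least $j\ge1$ with $t'_j\ge t_j$. Then $I'_j\supseteq I_j$, so the common value of the $\delta(I_j)$ is $\delta_m$.
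\end{proof}

\subsection{Approximation via a fixed hidden layer}
Interpolating an optimal allocation of $X$ gives in general only a first-order error. We interpolate instead an optimal allocation of a slightly riskier position.

\begin{lemma}\label{lem:spread}
Let $t_0<\dots<t_m$ with $t_0\le a$ and $b\le t_m$. Let $Y$ take values in $\{t_0,\dots,t_m\}$, with $\P(Y\le t_{j-1})=|I_j|^{-1}\int_{I_j}F$. For every economy there are increasing functions $g_1,\dots,g_n$ on $[t_0,t_m]$, affine on each $I_j$ and summing to the identity, such that $\sum_i\rho_i(g_i(X))\le\rho(Y)$. Moreover,
\begin{equation}\label{eq:ESdiff}
\ES_\alpha(Y)-\ES_\alpha(X)=\max_j\min\bigg\{\int_{I_j}\Big(1-\frac F\alpha\Big)^+,\int_{I_j}\Big(\frac F\alpha-1\Big)^+\bigg\}.
\end{equation}
\end{lemma}
\begin{proof}
The law of $Y$ arises from that of $X$ by sending each $x\in I_j$ to the endpoints of $I_j$, with the probabilities that preserve the mean. If $g$ is affine on every cell and $\phi$ is convex, then $\phi\circ g$ is convex on every cell, so $\E\phi(g(X))\le\E\phi(g(Y))$. Let $(f_i)$ be optimal for $Y$ as in Theorem \ref{thm:known}(i), and let $g_i$ interpolate $f_i$ at the $t_j$. By Theorem \ref{thm:known}(ii),
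\[
\sum_i\rho_i(g_i(X))\le\sum_i\rho_i(g_i(Y))=\sum_i\rho_i(f_i(Y))=\rho(Y).
\]
By \eqref{eq:ESA} and \eqref{eq:A}, applied to each of the two laws,
\[
\ES_\alpha(Y)-\ES_\alpha(X)=\sum_j\bigg[\int_{I_j}\Big(1-\frac F\alpha\Big)^+-\Big(\int_{I_j}\Big(1-\frac F\alpha\Big)\Big)^+\bigg].
\]
The $j$-th term equals the minimum in \eqref{eq:ESdiff}. It vanishes unless $F-\alpha$ takes both signs in the interior of $I_j$. Since $F$ is increasing, this happens for at most one $j$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $(t_j)_{j=0}^m$ be a balanced partition. For every $n$ and every economy there is an allocation $(g_i(X))_i$ with gap at most $\delta_m$, where the $g_i$ are increasing and of the form
\[
g_i(x)=c_i+\sum_{j=0}^{m-1}c_{ij}(x-t_j)^+ .
\]
\end{theorem}
\begin{proof}
Discard repeated points and apply Lemma \ref{lem:spread}. By \eqref{eq:maxmin} and \eqref{eq:ESdiff}, $\ES_\alpha(Y+\delta_m)\le\ES_\alpha(X)$ for all $\alpha$. Theorem \ref{thm:known} gives $\rho(Y)\le\rho(X)+\delta_m$.
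\end{proof}
Since the $t_j$ are fixed, minimizing the total risk over the remaining weights is a convex problem.

\subsection{Lower bounds for arbitrary architectures}
We introduce the seminorm
\[
\nrm{Y}:=\inf_{c\in\R}\sup_{\alpha\in(0,1]}|A_\alpha(Y)-c|,
\]
which is half the oscillation of $\alpha\mapsto A_\alpha(Y)$. In a suitable economy it bounds the gap from below.

\begin{lemma}\label{lem:bench}
Let $(Z_1,\dots,Z_n)$ be an allocation of $X$ consisting of increasing functions of $X$, and let
\[
\rho_i(Y):=\sup_{\alpha\in(0,1]}\{\ES_\alpha(Y)-\ES_\alpha(Z_i)\}.
\]
In this economy, every allocation $(X_i)$ has gap at least $\nrm{\sum_iv_i(Z_i-X_i)}$, for every $v\in[-1,1]^n$.
\end{lemma}
\begin{proof}
The $\rho_i$ are finite suprema of risk measures, hence risk measures. Put $r_i:=\rho_i(X_i)$ and $e_i(\alpha):=A_\alpha(Z_i-X_i)$. Then $r_i\ge e_i(\alpha)$ by \eqref{eq:ESA}, and $\sum_ie_i(\alpha)=0$. Thus $\sum_ir_i\ge0$, with equality for $X_i=Z_i$. So $\rho(X)=0$ and the gap is $\sum_ir_i$. Finally, for every $\alpha$,
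\[
\Big|\sum_iv_ie_i(\alpha)-\sum_iv_ir_i\Big|\le\sum_i\big(r_i-e_i(\alpha)\big)=\sum_ir_i.\qedhere
\]
\end{proof}

\begin{definition}
For an interval $I\subseteq[a,b]$, let $\kappa(I)$ be the infimum of $\nrm{h(X)}$ over all $1$-Lipschitz $h:\R\to\R$ with slope $1$ on $I$. We define $\kappa_m:=\max\min_j\kappa(I_j)$, where the maximum is over all partitions of $[a,b]$ into $m$ cells.
\end{definition}
Clearly $\kappa$ is increasing with respect to inclusion. Moving an endpoint by $\eta$ requires changing $h$ by at most $2\eta$, so $\kappa$ is continuous and the maximum exists.

\begin{theorem}\label{thm:lower}
Let $m\ge1$.
\begin{enumerate}
\item[(i)] For every $n\ge m+1$ there is an economy of $n$ agents in which every allocation such that $1,X_1,\dots,X_{m+1}$ are linearly dependent has gap at least $\kappa_{m+1}$.
\item[(ii)] For all $\phi_1,\dots,\phi_m\in L^\infty$ there is an economy of two agents in which every allocation with $X_1\in\operatorname{span}(1,X,\phi_1,\dots,\phi_m)$ has gap at least $\kappa_{m+2}$.
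\item[(iii)] We have $\kappa_m\ge\delta_m/2$ and $\kappa_{m+1}\le\delta_m$.
\end{enumerate}
\end{theorem}
Part (i) applies whenever $X_1,\dots,X_{m+1}$ are affine functions of a common layer of $m$ neurons, however these neurons are computed. Part (ii) says that two agents suffice against features chosen in advance.

\begin{proof}
Let $S_1,\dots,S_k$ be a partition attaining $\kappa_k$. Put $f_i(x):=|S_i\cap(-\infty,x]|$ and $h_v:=\sum_{i\le k}v_if_i$. If $\max_i|v_i|=1$, then $h_v$ is $1$-Lipschitz and has slope $1$ or $-1$ on some $S_i$. Therefore
\begin{equation}\label{eq:bern}
\nrm{h_v(X)}\ge\kappa_k\max_i|v_i|,\qquad v\in\R^k.
\end{equation}

(i) Take $k=m+1$, put $f_i:=0$ for $i>k$, and use Lemma \ref{lem:bench} with $Z_i=f_i(X)+a/n$. By linear dependence there is $v$ with $\max_i|v_i|=1$ and $v_i=0$ for $i>k$, such that $\sum_iv_iX_i$ is constant. The gap is then at least $\nrm{h_v(X)}\ge\kappa_{m+1}$.

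(ii) Take $k=m+2$, assume $\kappa_k>0$, and let $V$ be the span in the statement. Modulo the null space of $\nrm\cdot$, the space $V$ has dimension at most $m+1$, while $\{h_v(X):v\in\R^k\}$ has dimension $m+2$ by \eqref{eq:bern}. The Krein--Krasnosel'skii--Milman theorem \cite[Chapter II]{Pin} states that if $E,V$ are finite-dimensional subspaces of a normed space and $\dim E>\dim V$, then some nonzero element of $E$ has distance from $V$ equal to its norm. Let $h_v(X)$ be such an element, scaled so that $\max_i|v_i|=1$. Apply Lemma \ref{lem:bench} to $Z_{1,2}=(X\pm h_v(X))/2$, with weights $(1,-1)$. The gap is at least $\nrm{h_v(X)-(2X_1-X)}\ge\nrm{h_v(X)}\ge\kappa_{m+2}$.

(iii) The second inequality follows from (i) and Theorem \ref{thm:upper}. For the first, assume $\delta_m>0$ and take a balanced partition $(t_j)$. Put $\alpha_j:=\bar F_{I_j}$, $y_j:=q_X(\alpha_j)$ and $y_0:=a$. Since $F-\alpha_j$ takes both signs in the interior of $I_j$, we have $t_{j-1}<y_j<t_j$ and
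\begin{equation}\label{eq:halves}
\int_{t_{j-1}}^{y_j}\Big(1-\frac F{\alpha_j}\Big)^+=\int_{y_j}^{t_j}\Big(\frac F{\alpha_j}-1\Big)^+=\delta_m.
\end{equation}
It suffices to show, for $j=1,\dots,m$, that $A_\alpha(h(X))$ oscillates by at least $\delta_m$ whenever $h$ is Lipschitz with slope $1$ on $[y_{j-1},y_j]$.

For $j=1$, formula \eqref{eq:A} shows that $A_\alpha(h(X))$ tends to $h(a)$ as $\alpha\downarrow0$ and equals $h(a)+\delta_m$ at $\alpha_1$. Let now $j\ge2$, $\alpha\in[\alpha_{j-1},\alpha_j]$ and $\theta=1/\alpha$. We have $F<\alpha$ to the left of $y_{j-1}$ and $F\ge\alpha$ to the right of $y_j$. Hence, by \eqref{eq:A}, $A_\alpha(h(X))$ differs by an affine function of $\theta$ from
\[
\psi(\theta):=\int_{y_{j-1}}^{t_{j-1}}(\theta F-1)^++\int_{t_{j-1}}^{y_j}(1-\theta F)^+ .
\]
By \eqref{eq:halves}, $\psi=\delta_m$ at both endpoints $1/\alpha_j$ and $1/\alpha_{j-1}$. At the intermediate point $1/F(t_{j-1})$ we have $\psi=0$. At that point $A_{1/\theta}(h(X))$ lies $\delta_m$ below its chord, and hence at least $\delta_m$ below one of its endpoint values.
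\end{proof}

\section{Convergence results}\label{sec:conv}
We now remove the factor of two in the limit. Let $F'$ be the almost everywhere derivative of $F$, and set
\[
J:=\int_a^b\sqrt{\frac{F'(x)}{F(x)}}\,\mathrm{d}x,\qquad H_k:=\{x\in(a,b)\ :\ 2^{-k-1}<F(x)\le2^{-k}\},\quad k\ge0.
\]
\begin{assumption}\label{ass}
$\sum_{k\ge0}|H_k|^{1/2}<\infty$.
\end{assumption}
This holds if $F(a+x)\ge cx^\gamma$ for some $c,\gamma>0$ and all small $x>0$, since $|H_k|$ then decays geometrically. Atoms and singular components are allowed.

\begin{theorem}\label{thm:limit}
For every bounded $X$ we have $\liminf_mm^2\delta_m\ge J^2/8$. Under Assumption \ref{ass}, $J$ is finite and
\[
\lim_{m\to\infty}m^2\delta_m=\lim_{m\to\infty}m^2\kappa_m=\frac{J^2}8 .
\]
\end{theorem}
The proof rests on a local computation, whose second half is an inequality of Landau--Kolmogorov type.

\begin{lemma}\label{lem:local}
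Let $F$ be differentiable at $x\in(a,b)$. As $I$ shrinks to $x$, with $x\in I$,
\[
\lim\frac{\delta(I)}{|I|^2}=\frac{F'(x)}{8F(x)}\le\liminf\frac{\kappa(I)}{|I|^2}.
\]
\end{lemma}
\begin{proof}
Let $\ell=|I|$. Uniformly for $|y-x|\le2\ell$ we have $F(y)=F(x)+F'(x)(y-x)+o(\ell)$. Thus $\int_I(\bar F_I-F)^+=F'(x)\ell^2/8+o(\ell^2)$, which gives the equality.

Let $h$ be $1$-Lipschitz with slope $1$ on $I$, and suppose that $|A_\alpha(h(X))-c|\le r$ for all $\alpha$. Taking $\alpha=F(y)$ gives $|\E[(h(X)-c)\mathbf 1_{\{X\le y\}}]|\le rF(y)$ for all $y$. At some endpoint $e$ of $I$ we have $|h(e)-c|\ge\ell/2$. For $|y-e|\le\ell/2$, the function $h(y)-c$ then keeps its sign and has modulus at least $\ell/2-|y-e|$. Consequently,
\[
2rF(e+\ell/2)\ge\E\big[(\ell/2-|X-e|)^+\big]=\int_0^{\ell/2}\big(F(e+y)-F(e-y)\big)\mathrm{d}y=\frac{F'(x)\ell^2}4+o(\ell^2).
\]
The remainder is uniform in $h$ and $c$, so the inequality follows.
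\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
If some $\delta_m$ vanishes, then $F$ is a step function, $J=0$, and both sequences are eventually zero. Otherwise, fix a balanced partition for each $m$, let $I_m(x)$ be a cell containing $x$, and put $\varphi_m(x):=\delta_m/|I_m(x)|^2$. Then
\begin{equation}\label{eq:count}
m\sqrt{\delta_m}=\int_a^b\sqrt{\varphi_m}.
\end{equation}
We claim that $\varphi_m\to F'/(8F)$ at every point $x\in(a,b)$ of differentiability. If $F'(x)>0$, then $\delta([x-\eta,x])$ and $\delta([x,x+\eta])$ are positive for every small $\eta>0$. As $\delta_m\to0$, the cells $I_m(x)$ shrink to $x$, and Lemma \ref{lem:local} applies. If $F'(x)=0$, then $\varphi_m(x)\to0$ by the lemma along subsequences where the cells shrink, and by $\delta_m\to0$ along subsequences where their lengths are bounded below. This proves the claim. Fatou's lemma gives the first assertion.

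Now let Assumption \ref{ass} hold. A cell $I=[s,t]$ satisfies
\[
\int_I\varphi_m=\frac{\delta(I)}{|I|}\le\frac{F(t-)-F(s)}{F(t-)}\le1.
\]
The cells whose interior lies in $H_k$ therefore contribute at most $1$ in total to $\int_{H_k}\varphi_m$. At most two other cells contribute, so $\int_{H_k}\varphi_m\le3$. Hence $\sqrt{\varphi_m}$ is bounded in $L^2(H_k)$, converges in $L^1(H_k)$, and satisfies $\int_{H_k}\sqrt{\varphi_m}\le(3|H_k|)^{1/2}$. Dominated convergence in $k$ and \eqref{eq:count} give $m\sqrt{\delta_m}\to J/\sqrt8<\infty$.

Since $\kappa_{m+1}\le\delta_m$, it remains to bound $\kappa_m$ from below when $J>0$. Fix $\eta\in(0,1)$, call a cell of the $m$-th partition \emph{good} if $\kappa(I)\ge(1-\eta)\delta_m$, and let $N_m$ be the number of good cells. If $F'(x)>0$, then $I_m(x)$ is eventually good by Lemma \ref{lem:local}. Fatou's lemma, applied to $\sqrt{\varphi_m}$ restricted to the good cells, gives $\liminf N_m\sqrt{\delta_m}\ge J/\sqrt8$. So $N_m/m\to1$. For large $k$ and $m=\lceil(1+\eta)k\rceil$ there are thus $k$ good cells. Enlarging them to a partition yields $\kappa_k\ge(1-\eta)\delta_m$. Let $k\to\infty$ and then $\eta\to0$.
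\end{proof}

\paragraph{The case of unbounded positions} The approximation results of \cite{BDM} also cover $L^p$. There the rate $m^{-2}$ survives under slightly more integrability, with a constant that depends on the economy.

\begin{proposition}\label{prop:Lp}
Let $1\le p<r<\infty$ and $X\in L^r$. There are layers of $m$ ReLU neurons, depending only on $m,p,r$ and the law of $X$, with the following property. Every economy on $L^p$ has allocations with gap $O(m^{-2})$ in which $X_1,\dots,X_{n-1}$ are affine functions of the layer.
\end{proposition}
\begin{proof}
It is enough to use $O(m)$ neurons. Put $\beta:=2p/(r-p)$ and choose $\sigma\in(1/r,1/p)$. Take $\tau>0$ so small that $s:=\sigma+\tau<1/p$ and $s/\tau\ge\beta+2$. Let $X'$ be $X$ clipped to $[-m^\beta,m^\beta]$, so that $|X-X'|\le m^{-2}|X|^{r/p}$. By Markov's inequality, $\Phi:=(F(1-F))^\sigma$ is integrable on $\R$. Divide $[-m^\beta,m^\beta]$ into $O(m)$ cells $I$ such that $\int_I\Phi\le1/m$ and such that $F^\tau$ and $(1-F)^\tau$ oscillate by at most $1/m$ on the interior of $I$. Let $Y$ and $g_i$ be given by Lemma \ref{lem:spread} for $X'$. After rebalancing cash, $g_i(0)=0$.

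We claim that $D(\alpha):=\ES_\alpha(Y)-\ES_\alpha(X')\le Cm^{-2}\alpha^{-s}$ for large $m$. If $\alpha^\tau\le1/m$, this follows from $D\le2m^\beta$. Otherwise, consider the cell, if any, on whose interior $F-\alpha$ takes both signs. On that interior $F\le2^{1/\tau}\alpha$ and $|F-\alpha|\le1/4$. By the mean value theorem,
\[
(F-\alpha)^+\le\frac{F^{1-\tau}}{\tau m}\le\frac{C\alpha^{1-s}\Phi}m\quad\text{if }\alpha\le\tfrac12,\qquad
(\alpha-F)^+\le\frac{(1-F)^{1-\tau}}{\tau m}\le\frac{C\Phi}m\quad\text{if }\alpha>\tfrac12.
\]
The claim follows from \eqref{eq:ESdiff}.

By \eqref{eq:ESA}, the claim implies $\ES_\alpha(Y)\le\ES_\alpha(X'-Cm^{-2}U^{-s})$. With $Z:=CU^{-s}+|X|^{r/p}\in L^p$, Theorem \ref{thm:known} and convexity give
\[
\sum_i\rho_i(g_i(X'))\le\rho(X-m^{-2}Z)\le\rho(X)+m^{-2}\big(\rho(X-Z)-\rho(X)\big).
\]
Give the remainder $X-X'\ge-m^{-2}Z$ to agent $n$. As $|g_n(X')|\le|X|$, convexity and monotonicity bound the extra cost by $m^{-2}(\rho_n(-|X|-Z)-\rho_n(|X|))$. Finally, each $g_i(X')$ is an affine function of the variables $(X-t_j)^+$.
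\end{proof}

\section{The role of depth}\label{sec:depth}
We return to bounded $X$ and let all weights be trained. As in \cite{BDM}, the last agent receives the remainder: a network $g:\R\to\R^{n-1}$ induces the allocation $(g_1(X),\dots,g_{n-1}(X),X-\sum_{i<n}g_i(X))$.

\begin{definition}
$\cE(n,w,L)$ is the supremum, over economies of $n$ agents, of the infimum of the gap over ReLU networks with at most $L$ hidden layers of at most $w$ neurons each.
\end{definition}

Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:limit} settle the case of many agents.

\begin{corollary}\label{cor}
If $n\ge w+2$, then $\frac12\delta_{w+1}\le\cE(n,w,L)\le\delta_w$ for all $L\ge1$. Under Assumption \ref{ass}, $w^2\cE(n,w,L)\to J^2/8$ as $w\to\infty$, uniformly in $L\ge1$ and $n\ge w+2$.
\end{corollary}

For few agents, and in particular for the case $n=2$ of \cite{BDM}, a second hidden layer doubles the exponent.

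\begin{theorem}\label{thm:depth}
Let Assumption \ref{ass} hold and let $J>0$. There are $c,C>0$, depending only on $F$, and an absolute constant $C_0$, such that for every $n\ge2$:
\begin{enumerate}
\item[(i)] $c\,w^{-2}\le\cE(n,w,1)\le Cw^{-2}$ for all $w\ge1$;
\item[(ii)] for all $L\ge2$ and $w\ge C_0n$,
\[
\frac{c\,n^2}{(wL)^4\log^2(wL)}\le\cE(n,w,L)\le\frac{C\,n^2\log^4(wL)}{(wL)^4}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
After an affine change of units, $[a,b]=[0,1]$.

\emph{Upper bounds.} We have $\delta_m\le Cm^{-2}$, so Theorem \ref{thm:upper} gives the upper bound in (i). For (ii), let $C_0\ge1$ be the constant of Lemma \ref{lem:net} in the Appendix. Put $d=n-1$, $v=\lfloor w/C_0\rfloor$, $\Lambda=\log(wL)$ and $\eta=(wL)^{-4}$. If $l:=\lfloor L/(5C_0\Lambda)\rfloor\ge1$, use part (ii) of that lemma; otherwise use part (i) with $l=1$. In both cases, for some $m\ge c(wL)^2/(n\Lambda^2)$, a network of the allowed size approximates the functions $g_1,\dots,g_{n-1}$ of Theorem \ref{thm:upper} uniformly within $\eta$. Risk measures are $1$-Lipschitz on $L^\infty$, so the gap is at most $\delta_m+2n\eta$.

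\emph{Lower bounds.} Put $n':=\lfloor n/2\rfloor$. Let $D\ge n$ bound the VC dimension of the family of sets
\[
\{(i,x)\ :\ i\le n',\ x\in[0,1],\ ng_i(x)>x\},
\]
where $g$ ranges over the allowed networks. For $L=1$, each section is a union of at most $w+1$ intervals, so we can take $D=2n(w+1)$. For $w\ge n$, encode $i$ by the input vector $e$ with $e_i=0$ and all other entries equal to $1$. For large $K$, membership is equivalent to $\sum_{k\le n'}(ng_k(x)-x-Ke_k)^+>0$. This sum is a ReLU network of depth $O(L)$ with $W=O(w^2L)$ weights. Such networks have VC dimension $O(WL\log W)$ by \cite{BHLM}, so we can take $D=O(w^2L^2\Lambda)$. Both lower bounds therefore follow from
\begin{equation}\label{eq:VC}
\cE(n,w,L)\ge c\,(n/D)^2,
\end{equation}
which we prove in three steps.

\emph{Step 1: many allocations.} Divide $[0,1]$ into $M$ equal cells $I_j$, with middle thirds $Q_j$. Since $J>0$, the number $c_1:=\frac18\int_0^1\min(F',1)$ is positive. The indicator of $\bigcup_jQ_j$ converges weakly to $1/3$, so $\sum_j\int_{Q_j}\min(F',1)\ge2c_1$ for $M\ge M_0(F)$. Each term is at most $1/M$. Hence the set $\cS:=\{j:\P(X\in Q_j)\ge c_1/M\}$ has at least $c_1M$ elements.

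For signs $\sigma=(\sigma_{ij})_{i\le n',j\in\cS}$, put
\[
h_i(x):=\frac12\sum_{j\in\cS}\sigma_{ij}\dist(x,\R\setminus I_j),\qquad f_i(x):=\frac{x+h_i(x)}n,\qquad f_{n'+i}(x):=\frac{x-h_i(x)}n,
\]
and $f_n(x):=x/n$ if $n$ is odd. These functions sum to the identity and have slopes in $[\frac1{2n},\frac3{2n}]$.

\emph{Step 2: an economy for each $\sigma$.} Let $z(x):=e^{-x}/\E e^{-X}$, and let $u_i$ be a primitive of $z\circ f_i^{-1}$, which is increasing and concave. We use the optimized certainty equivalents \cite{BT} $\rho_i(Y):=\inf_{t\in\R}\{t-\E u_i(Y+t)\}$. Define
\[
B_i(y,x):=u_i(f_i(x))+z(x)(y-f_i(x))-u_i(y)=\int_x^{f_i^{-1}(y)}(z(x)-z(s))f_i'(s)\,\mathrm{d}s\ge0.
\]
Since $\E z(X)=1$,
\[
\rho_i(Y)=-\E u_i(f_i(X))-\E[z(X)(Y-f_i(X))]+\inf_t\E B_i(Y+t,X).
\]
In particular $\rho_i$ is finite. The middle terms cancel when summed over an allocation. Thus $(f_i(X))$ is optimal, and the gap of $(X_i)$ is $\sum_i\inf_t\E B_i(X_i+t,X)$.

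Say that $g$ \emph{errs} at $(i,x)$, where $x\in Q_j$ and $j\in\cS$, if exactly one of the statements $ng_i(x)>x$ and $\sigma_{ij}=1$ is true. In that case $|g_i(x)-f_i(x)|\ge1/(6nM)$, so $|f_i^{-1}(g_i(x))-x|\ge1/(9M)$. As $|z'|\ge e^{-2}$ on $[-1,2]$, we get $B_i(g_i(x),x)\ge c_2/(nM^2)$ with an absolute $c_2>0$.

\emph{Step 3: counting.} Let $M\ge M_0$ and suppose that $\cE(n,w,L)<c_3M^{-2}$, where $c_3:=c_1^2c_2/24$. Absorbing the shifts $t$ in the output biases, we find for each $\sigma$ a network $g^\sigma$ with $\sum_{i\le n'}\E B_i(g_i^\sigma(X),X)<c_3M^{-2}$. For $j\in\cS$, draw $x_j$ from the law of $X$ conditioned on $Q_j$. There are $N:=n'|\cS|\ge c_1nM/3$ pairs $(i,x_j)$. By Step 2, the expected number of errors of $g^\sigma$ among them is at most $c_3nM/(c_1c_2)\le N/8$.

Averaging over $\sigma$ and using Markov's inequality, we can fix the $x_j$ so that $g^\sigma$ makes at most $N/4$ errors for at least half of the $\sigma$. A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements, by Hoeffding's inequality. The networks therefore cut out at least $\frac12e^{N/8}$ subsets of the $N$ pairs. If $N\ge D$, Sauer's lemma bounds this number by $(eN/D)^D$. Hence $N=O(D)$, and so $M\le C_1D/n$ with $C_1=C_1(F)$. For $M=\max(M_0,\lfloor C_1D/n\rfloor+1)$ our supposition must thus be false, which proves \eqref{eq:VC}.
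\end{proof}

\begin{remark}
We do not determine the order of $\cE(n,w,L)$ for $L\ge2$ and $n-1\le w<C_0n$. However, the condition $n\ge w+2$ in Corollary \ref{cor} is within one of the best possible, because $\cE(n,n,L)\le\delta_L\to0$. Indeed, one neuron per layer computes $(x-t_j)^+$ from $(x-t_{j-1})^+$, while $n-1$ neurons accumulate the sums of Theorem \ref{thm:upper}, shifted by a large constant.
\end{remark}

\section{Examples}\label{sec:ex}
The uniform, truncated normal and Beta distributions used in \cite{BDM} all satisfy Assumption \ref{ass}, with $J>0$. For $X$ uniform on $[-1,1]$ the balanced partition is explicit. We have $\delta([s-1,t-1])=(t-s)^2/(4(t+s))$, and therefore
\[
t_j=-1+\frac{2j(j+1)}{m(m+1)},\qquad\delta_m=\frac1{m(m+1)}.
\]
One untrained layer of $100$ neurons thus admits a gap below $10^{-4}$ in every economy. As an indication of scale, in the three experiments with nonlinear solutions in \cite[Tables 3--5]{BDM}, the training losses of the Tanh and ReLU networks for this distribution differ by amounts between $2\cdot10^{-4}$ and $2.1\cdot10^{-3}$.

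Some condition on the left tail is necessary. If $F(x)=\exp(1-x^{-\gamma})$ on $(0,1]$ with $\gamma\ge1$, then $J=\infty$ and $m^2\delta_m\to\infty$ by Theorem \ref{thm:limit}. If $F(x)=e^{\lambda(x-1)}$ on $[0,1]$, the uniform partition is balanced and $\delta_m\to1/m$ as $\lambda\to\infty$. By Theorem \ref{thm:lower}, the rate $1/m$ is therefore the best one that holds uniformly over all laws on $[0,1]$ and all economies.

\appendix
\section{Construction of the deep networks}
Part (i) below is a vector-valued form of a result of \cite{DDFHP}. Part (ii) uses bit extraction, as in \cite{BHLM,Yar,SYZ}. We give proofs because we need the dependence on the number of outputs.

\begin{lemma}\label{lem:net}
There is an absolute constant $C_0$ with the following property. Let $v\ge d\ge1$ and $l\ge1$ be integers, and let $g:[0,1]\to\R^d$ be continuous and piecewise affine with $m$ pieces.
\begin{enumerate}
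\item[(i)] If $m\le lv^2/d$, then $g$ is computed by a ReLU network with $2l$ hidden layers of width at most $C_0v$.
\item[(ii)] If $m\le l\lfloor lv^2/d\rfloor$, the components of $g$ are $1$-Lipschitz, and $\eta\in(0,\frac12)$, then they are approximated uniformly within $\eta$ by a ReLU network with at most $C_0l\log(l/\eta)$ hidden layers of width at most $C_0v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) First let $l=1$. Add one node on each side of $[0,1]$ and expand $g$ in hat functions. Split the hats into $O(v)$ groups of $K:=\lceil v/d\rceil+1$ consecutive ones, the last group possibly being shorter. Treat the even and the odd groups separately. Groups of one parity are supported on disjoint intervals $Q$. On each $Q$, the $i$-th component of the sum of the group has the form $\sum_{k=1}^{K+1}c_{ikQ}(x-s_{kQ})^+$, and it vanishes at both ends of $Q$.

Let $P^\pm_{ik}(x):=(\pm c_{ikQ})^+(x-s_{kQ})$ on each $Q$. Set these functions to zero at the midpoint between consecutive intervals, interpolate affinely, and extend them as constants beyond the extreme intervals. They share $O(v)$ breakpoints, so they are all affine functions of one layer of $O(v)$ neurons. A second layer of $O(dK)=O(v)$ neurons gives
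\[
\sum_k\big((P^+_{ik})^+-(P^-_{ik})^+\big).
\]
This is the required function on each $Q$. Outside the intervals, the vector $(P^\pm_{ik})_{k,\pm}$ is a nonnegative multiple of its value at an endpoint of some $Q$, so the sum vanishes by positive homogeneity.

For general $l$, split the hats into $l$ batches and process them in succession. Carrying $x$ and the running sums takes $O(d)$ further neurons per layer.

(ii) Group the pieces into at most $lv^2/d$ blocks $Q$ of at most $l$ pieces, and let $g^0$ interpolate $g$ at the endpoints of the blocks. On a block $Q$,
\[
g_i(x)-g_i^0(x)=\sum_{k=1}^lc_k(x-s_k)^+,\qquad|g_i(x)-g_i^0(x)|\le2\dist(x,\partial Q),
\]
with $|c_k|\le2$ and $s_k\in[0,1)$. Round $s_k$ and $(\pm c_k)^+/4$ down to $O(\log(l/\eta))$ binary digits, changing the sum by at most $\eta$. Concatenate the digits into a number $z_{iQ}\in[0,1)$ with $N=O(l\log(l/\eta))$ digits.

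The leading digit of such a number $z$ is $\xi=(2^N(z-\frac12)+1)^+-(2^N(z-\frac12))^+$, and $z\mapsto2z-\xi$ removes it. Also, $\xi y=(y+\xi-1)^+$ for $y\in[0,1]$. Hence a fixed network of bounded width and depth $O(N)$, the \emph{decoder}, maps $(x,z_{iQ})$ to the rounded sum by reading the digits in order.

Let $z_i(x)$ be continuous, equal to $z_{iQ}$ on each even block and affine on each odd block. Let $T(x)$ equal $2\dist(x,\partial Q)$ on each even block and $0$ on the odd ones. Apply the decoder to $(x,z_i(x))$ and clip its output to $[-T(x),T(x)]$, which takes one more layer. The result is within $\eta$ of $g_i-g_i^0$ on the even blocks and vanishes on the odd ones. Repeat with the parities exchanged, and add both results to $g^0_i$.

The auxiliary functions $g_i^0$, $z_i$ and $T$ form a piecewise affine map with $O(d)$ components and $O(lv^2/d)$ pieces. By (i), it is computed with width $O(v)$ and depth $2l$. The $2d$ decoders then run in parallel, with total width $O(d)$.
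\end{proof}

\end{document}
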